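# Sigma-Pi Networks with Two Product Units are Universal Approximators

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A Sigma-Pi network adds up products of hidden unit activations. We show that two products suffice for universal approximation, and we identify the exceptions. Among continuous activation functions that are locally Hölder or locally of bounded variation, the exceptions are the constant multiples of exponentials of polynomials. Among all squashing functions, for approximation in measure, they are the staircases whose positive levels lie in a geometric progression. In the exceptional cases no fixed number of products suffices. Some regularity is necessary: we construct a continuous, nonconstant, periodic activation function for which two products interpolate every finite data set, yet no fixed number of products gives uniform approximation.*

**Keywords**—Sigma-Pi networks, Product units, Universal approximation, Squashing functions, Top fan-in, Interpolation.

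## 1. INTRODUCTION

Hornik, Stinchcombe, and White (1989) reached their universal approximation theorem by way of $\Sigma\Pi$ networks, whose outputs are sums of products of activations $G(w\cdot x+b)$. They showed that these networks are universal for every continuous nonconstant $G$, and then that for squashing functions the products can be dispensed with. Leshno, Lin, Pinkus, and Schocken (1993) found exactly when this is possible for continuous $G$: sums alone suffice if and only if $G$ is not a polynomial.

The opposite economy does not seem to have been examined. Can one keep the products and dispense with the long sum? A single product of squashing functions never changes sign, so at least one subtraction is needed. Is one enough? If so, which activation functions play the exceptional role that polynomials play for sums?

The approximation theorems that we know for multiplicative networks, from the ridge polynomial networks of Shin and Ghosh (1995) to the recent work of Choi and Han (2026), let the number of summands grow with the accuracy. Maiorov and Pinkus (1999) obtain universality with a fixed number of units, but they use two additive hidden layers and a specially constructed activation function. Taking logarithms does not reduce our question to the theorem of Leshno et al., because the logarithm of a product is a sum with no adjustable coefficients. Shklyaev (2023) gives sufficient conditions for such sums to be dense, and Borodin and Shklyaev (2023) survey the subject. For the logistic function, however, all these sums are concave, and so are far from dense.

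The closest precedent comes from algebraic complexity. Kumar (2020) proved that, over the complex numbers, every homogeneous polynomial is a limit of sums of two products of affine forms. This concerns the one activation function $G(t)=t$, and it relies on factorization by roots of unity. We take from it the idea that a product close to 1 behaves to first order like a sum.

We prove that two products suffice over the reals for every mildly regular $G$ that is not of the form $ce^{P}$ with $P$ a polynomial. For approximation in measure we settle the question for all squashing functions, continuous or not. We also show that, in contrast with the theorems of Hornik et al. and Leshno et al., continuity alone is not a sufficient regularity hypothesis.

Section 2 states the results, and Section 3 comments on their limits. All proofs are in the appendix.

## 2. MAIN RESULTS

We keep the notation of Hornik et al. (1989). Thus $\mathbf A^r$, $C^r$, and $M^r$ are the affine, continuous, and Borel measurable functions from $R^r$ to $R$. A class is *uniformly dense on compacta* in $C^r$ if it approximates every member of $C^r$ uniformly on every compact set. For a Borel probability measure $\mu$, the metric of convergence in measure is
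$$\rho_\mu(f,g)=\inf\{\varepsilon>0:\mu\{|f-g|>\varepsilon\}<\varepsilon\}.$$

**Definition 2.1**

A *product unit* is a function $\prod_{k=1}^{l}G(A_k(x))$, where $A_k\in\mathbf A^r$ and the number $l\ge1$ of factors is arbitrary. The class $\Sigma_q\Pi^r(G)$ consists of all linear combinations of $q$ product units. □

The factors carry no trainable exponents. The union of these classes over $q$ is the class $\Sigma\Pi^r(G)$ of Hornik et al.

**Definition 2.2**

A function $G:R\to R$ is *tame* if it is continuous and, on each compact interval, is either of bounded variation or Hölder continuous with some positive exponent. It is *log-polynomial* if $G=ce^{P}$ for a real number $c$ and a real polynomial $P$. □

**Theorem 2.1**

Let $G$ be tame.

(a) If $G$ is not log-polynomial, then for all $r$ and $\mu$ the class $\Sigma_2\Pi^r(G)$ is uniformly dense on compacta in $C^r$ and $\rho_\mu$-dense in $M^r$.

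(b) If $G$ is log-polynomial and $\mu$ is uniform on $[0,1]^r$, then $\Sigma_q\Pi^r(G)$ has neither property, whatever $q$ and $r$ may be. □

Two product units therefore suffice for the logistic function, the hyperbolic tangent, the rectifier, the cosine squasher, and every nonconstant polynomial. No fixed number suffices for the exponential or the Gaussian. The only functions that are exceptional both for sums and for products are the constants, which are exactly the continuous functions excluded by Hornik et al.

For discontinuous squashing functions the obstruction is arithmetic.

**Definition 2.3**

A *squashing function* is a nondecreasing $\Psi:R\to[0,1]$ with limits 0 at $-\infty$ and 1 at $+\infty$. It is *geometric* if, for some $\theta\in(0,1)$, its value at every point of continuity belongs to $\{0,1,\theta,\theta^2,\ldots\}$. □

**Theorem 2.2**

Let $\Psi$ be a squashing function.

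(a) If $\Psi$ is not geometric, then $\Sigma_2\Pi^r(\Psi)$ is $\rho_\mu$-dense in $M^r$ for all $r$ and $\mu$. If $\Psi$ is continuous, this class is also uniformly dense on compacta in $C^r$.

(b) If $\Psi$ is geometric and $\mu$ is uniform on $[0,1]^r$, then $\Sigma_q\Pi^r(\Psi)$ is not $\rho_\mu$-dense in $M^r$ for any $q$ or $r$. □

For example, a staircase with levels $0,\frac13,\frac12,1$ is universal with two product units. A staircase with levels $0,\frac14,\frac12,1$ is not universal with any fixed number.

The next result shows that tameness cannot be removed from the uniform assertion of Theorem 2.1, even if two is replaced by a larger number.

**Theorem 2.3**

There is a continuous, positive, nonconstant, periodic $G$ such that $\Sigma_q\Pi^r(G)$ is not uniformly dense on compacta in $C^r$ for any $q$ or $r$. □

This $G$ is neither a polynomial nor log-polynomial. Its failure cannot be detected on finite sets, where continuity is all the regularity that is needed.

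**Theorem 2.4**

Let $G$ be continuous and not log-polynomial. Arbitrary real values at $n$ distinct points of $R^r$ are attained exactly by a member of $\Sigma_2\Pi^r(G)$ with $n$ factors in each product. □

For smooth activation functions we can also bound the number of factors needed for approximation.

**Theorem 2.5**

Suppose that on some open interval $G$ is infinitely differentiable, $G$ has no zeros, and $\log|G|$ is not a polynomial. Then every polynomial of degree at most $d$ on $R^r$ is a limit, uniformly on compacta, of members of $\Sigma_2\Pi^r(G)$ with $\binom{d+r}{r}$ factors in each product. □

By Jackson's theorem, a function with $m$ continuous derivatives on a cube is within $O(d^{-m})$ of a polynomial of degree $d$. Two products of at most $n$ factors thus achieve error $O(n^{-m/r})$. This is the order that Mhaskar (1996) obtained for sums of $n$ activations.

Finally, consider networks with $s$ outputs, each a linear combination of the same $q$ product units.

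**Corollary 2.1**

Let $G$ be tame and not log-polynomial. Networks with $s+1$ product units approximate every continuous map from $R^r$ to $R^s$ uniformly on compacta. If $r\ge2$, networks with $s$ product units do not. □

In particular, for tame $G$ and $r\ge2$, the least number of product units giving uniform approximation of all scalar functions is either two or infinite.

## 3. DISCUSSION AND CONCLUDING REMARKS

The Stone-Weierstrass argument for $\Sigma\Pi$ networks uses unlimited addition and unlimited multiplication. It has long been known that multiplication can usually be given up. The results above show that one may instead give up all the additions but one, and that for smooth activation functions the classical order of approximation survives.

Our main construction subtracts two nearly equal products and magnifies the difference. It therefore uses large output weights, and we make no claim about numerical stability or learning. The tradeoff between accuracy and the size of these weights deserves study.

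Three other questions remain open. We have not located the exact regularity at which Theorem 2.1 gives way to Theorem 2.3. The latter concerns uniform approximation, and we do not know whether tameness can be dropped for approximation in measure. Lastly, we have classified discontinuous squashing functions only for approximation in measure.

## MATHEMATICAL APPENDIX

Besides textbook facts, we use three published results.

**(R1)** A subset of $M^r$ that is uniformly dense on compacta in $C^r$ is $\rho_\mu$-dense in $M^r$ for every $\mu$ (Hornik et al., 1989, Lemmas 2.2 and A.1).

**(R2)** Linear combinations of the functions $1_{\{A\ge0\}}$, $A\in\mathbf A^r$, are $\rho_\mu$-dense in $M^r$ for every $\mu$ (Hornik et al., 1989, Theorem 2.4).

**(R3)** If $D\subset R^n$ is compact and connected and has affine hull $R^n$, then the sum of $n$ copies of $D$ has nonempty interior (Banakh, Jabłońska, & Jabłoński, 2018, Theorem 3).

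All intervals below are nondegenerate, and $\|\cdot\|$ is the supremum norm.

Let $g$ be continuous on a compact interval $I$, and let $K\subset R^r$ be compact. Write $\mathcal S(g,K)$ for the set of functions $c+\sum_k g(A_k(x))$ on $K$, where $c\in R$ and $A_k(K)\subset I$. This set contains 0 and is closed under addition.

Write $\mathcal T(g,K)$ for the set of $f\in C(K)$ for which there are $u_n,v_n\in\mathcal S(g,K)$ and $\lambda_n\in R$ with
$$u_n\to0,\qquad v_n\to0,\qquad\lambda_n(u_n-v_n)\to f$$
uniformly on $K$. This set is closed under scalar multiplication and uniform limits. By the mean value theorem,
$$\lambda_n(e^{u_n}-e^{v_n})=\lambda_n(u_n-v_n)(1+o(1))\to f.\tag{1}$$
When $g=\log|G|$, the left side belongs to $\Sigma_2\Pi^r(G)$ on $K$.

Part (a) of our first lemma is the standard argument of Leshno et al. (1993).

**Lemma A.1.** Let $f$ be continuous on a compact interval $J$. Let $V(f,K)$ be the closed linear span in $C(K)$ of the functions $f\circ A$ with $A(K)\subset J$.

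(a) If $d\ge1$ and $f$ is not a polynomial of degree less than $d$, then $V(f,K)$ contains all polynomials of degree at most $d$.

(b) If $f\in\mathcal T(g,J)$, then $V(f,K)\subset\mathcal T(g,K)$.

**Proof**

(a) Choose a smooth $\phi$, supported in the interior of $J$, with $\int f\phi^{(d)}\ne0$. Put $\Delta_h^df(b)=\sum_{j=0}^d(-1)^{d-j}\binom djf(b+jh)$. For any $A\in\mathbf A^r$, Taylor's formula for the smooth function $y\mapsto\int\phi(b)f(b+y)\,db$ gives
$$\varepsilon^{-d}\int\phi(b)\,\Delta^d_{\varepsilon A(x)}f(b)\,db\ \to\ (-1)^dA(x)^d\int f\phi^{(d)}\tag{2}$$
uniformly on $K$ as $\varepsilon\to0$. Riemann sums show that the left side lies in $V(f,K)$. The functions $A^d$ span the polynomials of degree at most $d$.

(b) Let $u_n,v_n,\lambda_n$ represent $f$. To represent a sum of terms $\pm f\circ A_i$, keep $\lambda_n$ and add the pairs $(u_n\circ A_i,\,v_n\circ A_i)$, reversing the pair when the sign is negative. This gives all integer combinations. Scaling and taking limits gives the rest. □

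**Lemma A.2.** Suppose $g$ is continuous on $I$, is not a polynomial, and is Hölder continuous or of bounded variation. Then $\mathcal T(g,K)=C(K)$ for every compact $K\subset R^r$.

**Proof**

Fix $d\ge1$. By Lemma A.1 and the Weierstrass theorem, it suffices to find an interval $J$ and a member of $\mathcal T(g,J)$ that is not a polynomial of degree less than $d$. We magnify $g$ on intervals selected in the manner of Pólya peaks.

Let $E_d(f,Q)$ be the uniform distance, on the interval $Q$, from $f$ to the polynomials of degree less than $d$. We use the following compactness criterion. If $\gamma>0$ and a uniformly bounded sequence of continuous functions on a compact interval satisfies $E_d(f_n,Q)\le|Q|^\gamma$ for $|Q|\le1$, then it has a uniformly convergent subsequence. Indeed, for each $\varepsilon$ the sequence lies within $\varepsilon$ of a bounded subset of a finite dimensional space of piecewise polynomials.

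*Case 1: $g$ is Hölder continuous, with exponent $2\gamma$.* The ratio $E_d(g,Q)/|Q|^\gamma$ is continuous in $Q\subset I$ and tends to 0 with $|Q|$. Among intervals of length at most $1/n$ it therefore attains a maximum, at $Q_n$ say. The maximum is positive because $g$ is not a polynomial.

Let $L_n$ map $[0,1]$ affinely onto $Q_n$, let $P_n$ be a best approximating polynomial there, and set
$$\lambda_n=1/E_d(g,Q_n),\qquad f_n=\lambda_n(g-P_n)\circ L_n.$$
Then $\|f_n\|=E_d(f_n,[0,1])=1$, and maximality gives $E_d(f_n,Q)\le|Q|^\gamma$. A subsequence converges uniformly to some $f$ with $E_d(f,[0,1])=1$.

Take finitely many integers $m_i$ and points $b_i$ with $[b_i,b_i+d\varepsilon]\subset[0,1]$. Since $\Delta^d$ annihilates $P_n\circ L_n$ and constants, $\sum_im_i\Delta^d_{\varepsilon x}f_n(b_i)$ is $\lambda_n$ times a fixed integer combination of the functions
$$g(L_n(b_i+j\varepsilon x))-g(L_n(0)).$$
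Each of these tends to 0 uniformly for $x\in[0,1]$. Separating positive and negative coefficients, we find that $\sum_im_i\Delta^d_{\varepsilon x}f(b_i)$ lies in $\mathcal T(g,[0,1])$. Scaling, Riemann sums, and (2) now put $x^d$ in $\mathcal T(g,[0,1])$.

*Case 2: $g$ has bounded variation and is not Hölder continuous.* Let $H$ be a primitive of $g$ and put $E(Q)=E_2(H,Q)$. Then $E(Q)\le|Q|\operatorname{osc}(g,Q)$, where osc denotes oscillation.

The ratio $E(Q)/|Q|^{3/2}$ is unbounded. For the means of $g$ over $Q$ and over either half of $Q$ differ by at most $6E(Q)/|Q|$. If the ratio were bounded, repeated halving toward the endpoints of $Q$ would show that $g$ is Hölder continuous with exponent $1/2$.

Put $\omega(t)=\max(t^{1/2},t^{3/2})$, and let $Q_n$ maximize $E(Q)/\omega(n|Q|)$ over $Q\subset I$. For $|Q|\ge1/n$ this quantity equals $n^{-3/2}E(Q)/|Q|^{3/2}$. Since $E(Q)/|Q|^{3/2}$ is unbounded, but is bounded when $|Q|$ is bounded below, we have $|Q_n|\to0$.

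Let $L_n$ be affine and map $[0,1]$ onto $Q_n$, oriented so that $L_n[0,a]\subset I$ for each fixed $a$ and all large $n$. Let $P_n$ be a best affine approximation to $H$ on $Q_n$, and set $F_n=(H-P_n)\circ L_n/E(Q_n)$. Maximality and the inequality $\omega(tt')\le\omega(t)\omega(t')$ give
$$\|F_n\|_{[0,1]}=E_2(F_n,[0,1])=1,\qquad E_2(F_n,Q)\le\omega(|Q|).$$
These relations bound $F_n$ on each $[0,a]$, so a subsequence converges locally uniformly on $[0,\infty)$ to some $F$. The limit is not affine, and $E_2(F,[0,a])\le a^{3/2}$ for $a\ge1$. Hence $F$ is not a polynomial.

We can therefore choose $a$, and a smooth probability density $\phi$ supported in $[0,1]$, such that
$$f(x)=\frac d{dx}\int F(x+t)\phi(t)\,dt$$
is not a polynomial of degree less than $d$ on $[0,a]$. We have $F_n'=\lambda_n(g\circ L_n-b_n)$ for constants $b_n$ and $\lambda_n$, with $|\lambda_n|=|Q_n|/E(Q_n)\to\infty$. Integration by parts gives
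$$\lambda_n\int[g(L_n(x+t))-b_n]\,\phi(t)\,dt\to f(x)\quad\text{uniformly on }[0,a].$$

Fix $\varepsilon>0$ and put $N=\lceil\varepsilon|\lambda_n|\rceil$. Let $0=t_0<\dots<t_N=1$ cut $\phi$ into parts of equal mass. Comparing sum and integral on each part, as in Koksma's inequality, we obtain
$$\Big|\sum_{i=1}^Ng(L_n(x+t_i))-N\int g(L_n(x+t))\phi(t)\,dt\Big|\le\operatorname{Var}(g,L_n[0,a+1]).$$
The right side tends to 0, because the variation function of $g$ is uniformly continuous. Thus $\varepsilon f$ or $-\varepsilon f$ is a uniform limit of members of $\mathcal S(g,[0,a])$. As $\varepsilon$ is arbitrary, $f\in\mathcal T(g,[0,a])$. □

**Proof of Theorem 2.1**

(a) Take a component $U$ of $\{G\ne0\}$. If $\log|G|$ were a polynomial on every compact subinterval of $U$, it would be a single polynomial on $U$. Then $U$ could have no finite endpoint, and $G$ would be log-polynomial. So $g=\log|G|$ satisfies the hypotheses of Lemma A.2 on some compact $I\subset U$. Apply (1) and (R1).

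(b) Consider functions $\sum_{j=1}^qR_je^{P_j}$ of one variable, where $R_j$ and $P_j$ are polynomials of degrees at most $k$ and $m$. Such a function either vanishes identically or has a number of zeros bounded in terms of $q,k,m$. This classical fact follows by induction on $q$. Divide by $e^{P_1}$ and differentiate $k+1$ times, which removes one term and keeps the degrees bounded. If the result is identically zero, the quotient was a polynomial of degree at most $k$. Otherwise apply Rolle's theorem.

Consequently there is a $Z$ such that members of $\Sigma_q\Pi^r(G)$ change sign at most $Z$ times on any line. Put $n=Z+2$ and $f(x)=(-1)^{\lfloor nx_1\rfloor}$. On each line through the cube parallel to the first axis, any such network differs from $f$ by at least 1 throughout an interval of length $1/n$. Its $\rho_\mu$-distance from $f$ is thus at least $1/n$. By (R1), uniform denseness fails too. □

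**Proof of Theorem 2.2**

(a) A continuous squashing function is tame and not log-polynomial, so Theorem 2.1 covers it.

In general we may assume, by tightness, that $\mu$ is carried by a compact set $K$. Let $U$ be the interior of $\{\Psi>0\}$. On $U$ write $g=\log\Psi=g_c+g_s$, where $g_c$ is continuous, $g_s$ is the jump part, and both are nondecreasing. Let $\mathcal S$ be the $\rho_\mu$-closure of the functions $c+\sum_kg\circ A_k$ with $A_k(K)\subset U$. It is closed under addition. For $u,v\in\mathcal S$, every multiple of $e^u-e^v$ lies in the $\rho_\mu$-closure of $\Sigma_2\Pi^r(\Psi)$.

Suppose $g$ has a jump $h=g(t+)-g(t-)$ at $t\in U$, and let $\mu\{A=0\}=0$. As $\varepsilon\downarrow0$,
$$g(t+\varepsilon A)-g(t-)\to h1_{\{A>0\}},\qquad g(t-\varepsilon A)-g(t+)\to-h1_{\{A>0\}}$$
almost everywhere. Hence $h1_{\{A>0\}}\in\mathcal S$ for every $h$ in the closed subgroup $\Gamma$ of $R$ generated by the jumps.

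Now let $A(K)\subset U$, and suppose $\mu\{A=t_i\}=0$ for every jump point $t_i$. Almost everywhere, $g_s\circ A$ is a constant plus a uniformly convergent series $\sum h_i1_{\{A>t_i\}}$. So $-g_s\circ A\in\mathcal S$, and therefore $g_c\circ A\in\mathcal S$. For a given weight vector, our supposition excludes only countably many biases. By continuity, $g_c\circ A\in\mathcal S$ whenever $A(K)\subset U$.

Suppose $g_c$ is not constant. It is bounded near $+\infty$, so it is not a polynomial on some compact $I\subset U$. Lemma A.2 and (1), applied to $g_c$, approximate every continuous function. Continuous functions are $\rho_\mu$-dense by (R1).

Suppose $g_c$ is constant. At each continuity point $t\in U$, the number $-g(t)$ is the sum of the jumps to the right of $t$, and so lies in $\Gamma$. Since $\Psi$ is not geometric, $\Gamma$ is not discrete, and hence $\Gamma=R$. Each $1_{\{A\ge0\}}$ is a pointwise limit of functions $1_{\{A+\varepsilon>0\}}$ with $\mu\{A+\varepsilon=0\}=0$. By (R2), $\mathcal S$ contains every measurable function. Finally, any $f$ equals $e^u-e^v$ with $u=\log(1+f^+)$ and $v=\log(1+f^-)$.

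(b) Absorb constant factors into the output weights $\beta_j$. The network then takes almost all its values in
$$W=\Big\{\sum_{j=1}^q\beta_jz_j:\ z_j\in\{0\}\cup\{\theta^k:k\in\mathbb Z\}\Big\}.$$
We claim that for $\varepsilon<1/2$ the set $W\cap[-1,1]$ is covered by $C(\log1/\varepsilon)^q$ intervals of length $\varepsilon$, where $C$ depends only on $q$ and $\theta$.

Consider first the sums in which all terms have modulus at most 2. Each term either has modulus below $\varepsilon/2q$ or takes one of $O(\log1/\varepsilon)$ values, so these sums obey the bound.

In any other sum lying in $[-1,1]$, the largest term $\beta_iz_i$ has modulus above 2. Some other term must then satisfy $|\beta_iz_i|/2q\le|\beta_jz_j|\le|\beta_iz_i|$. For given $i$ and $j$, this leaves $O(1)$ possible ratios $z_j/z_i$. For each ratio the two terms merge into a single term $\beta'z_i$. The claim follows by induction on $q$.

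The $\varepsilon$-neighborhood of $W\cap[-1,1]$ thus has length tending to 0 with $\varepsilon$, uniformly over all networks. Hence $f(x)=x_1/2$ cannot be approximated in measure. □

For Theorem 2.3 we build a function $g$ so irregular that a small change of the input can move all the numbers $g(A(x))$ in a network to prescribed positions. A network that is nearly constant on an interval then yields an exponential sum that is nearly constant on a square. Four lemmas are needed.

**Lemma A.3.** Suppose $\sum_{j=1}^q\gamma_{jn}e^{b_{jn}t}\to0$ uniformly on $[-\varepsilon,\varepsilon]$. Suppose $b_{jn}$ is bounded for $j\in B$ and tends to $+\infty$ for $j\notin B$. Then the sum over $j\in B$ tends to 0 uniformly on compacta.

**Proof**

Call this partial sum $\phi_n$. It solves a monic linear differential equation of order $|B|$ with bounded constant coefficients. By compactness of the coefficients and of normalized initial data, its norms on any two fixed compact intervals are comparable, uniformly in $n$.

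Let $(S\phi)(t)=\phi(t+\varepsilon/q)$. The operator $\prod_{j\notin B}(1-e^{-b_{jn}\varepsilon/q}S)$ annihilates the terms outside $B$. Applied to the whole sum, it gives a function that tends to 0 uniformly on $[-\varepsilon,0]$ and that equals $\phi_n+o(\|\phi_n\|_{[-\varepsilon,\varepsilon]})$ there. Comparability of norms finishes the proof. □

Let $\langle t\rangle$ be the distance from $t$ to the nearest integer. For $A(x)=wx+b$ and $A'(x)=w'x+b'$, put $D(A,A')=|w-w'|+\langle b-b'\rangle$. Then $\langle A(x)-A'(x)\rangle\le D(A,A')$ on $[0,1]$.

**Lemma A.4.** Let $N\ge1$ and $1/\delta\ge4$ be integers. There is a Lipschitz function $h:R\to[-1,1]$ of period 1 with the following property. Take at most $N$ affine functions $A_i$ with slopes $|w_i|\ge\delta$, signs $\sigma_i=\pm1$ such that $\sigma_i=\sigma_j$ whenever $D(A_i,A_j)<3\delta$, and a point $x\in[\delta,1-\delta]$. Then there is an $x'$ such that, for all $i$,
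$$|x'-x|\le\delta,\qquad\langle A_i(x')-A_i(x)\rangle\le\delta,\qquad h(A_i(x'))=\sigma_i.$$

**Proof**

By repetition we may assume there are exactly $N$ functions. Let $T$ be an integer, large in terms of $N$ and $\delta$. Put $L=T^{N+2}$ and $\xi=\delta/T$.

*Step 1: candidates for $x'$.* Fix the data $(A_i,\sigma_i,x)$. Partition $[0,\xi]$ according to which of $\xi^{-N}$ cubes of side $\xi$ contains $(\tau w_1,\ldots,\tau w_N)$ modulo 1. Subtracting from the largest part one of its points, we see that
$$\{\tau:\ |\tau|\le\xi,\ \langle\tau w_i\rangle\le\xi\text{ for all }i\}$$
has measure at least $\xi^{N+1}$. If $|w|\ge\delta$, the set of $\tau\in[-1,1]$ with $\langle\tau w\rangle<20/L$ has measure at most $160/(\delta L)$. For large $T$ we can thus fix $\tau$ in the displayed set so that
$$20/L\le\langle\tau w\rangle\le2\xi$$
for every $w$ of the form $w_i$ or $w_i-w_j$ with $|w|\ge\delta$. For each such $w$ the numbers $m\tau w$, $1\le m\le T$, are $20/L$-separated modulo 1, since $2T\xi\le1/2$.

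Every $x_m=x+m\tau$, $1\le m\le T$, meets the first two requirements on $x'$. Put $t_{im}=A_i(x_m)$, and call two numbers *close* if their distance modulo 1 is less than $10/L$.

If $\sigma_i\ne\sigma_j$, then $t_{im}$ is close to $t_{jm}$ for at most one $m$. When $|w_i-w_j|\ge\delta$, this follows from the separation. Otherwise $D(A_i,A_j)\ge3\delta$ forces $\langle t_{im}-t_{jm}\rangle>\delta>10/L$ for all $m$. Also, for given $i,j,m$, at most one $m'$ makes $t_{jm'}$ close to $t_{im}$. We can therefore select greedily at least $(T-N^2)/(N^2+1)$ indices, among which $t_{im}$ is close to $t_{jm'}$ only if $m=m'$ and $\sigma_i=\sigma_j$.

*Step 2: a random function.* Assign independent fair signs to the nodes $k/L$ modulo 1, and let $h$ interpolate them linearly. Say that $m$ *succeeds* if, for each $i$, all nodes within $2/L$ of $t_{im}$ carry the sign $\sigma_i$. In that event $h=\sigma_i$ within $1/L$ of $t_{im}$. The selected indices succeed independently, each with probability at least $2^{-5N}$. For large $T$, the probability that none succeeds is at most $e^{-cT}$, where $c>0$ depends only on $N$.

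*Step 3: all data at once.* Classify the data by their signs and by the arcs, from a partition of the circle into arcs of length $1/(2LT)$, that contain $A_i(x)$ and $\tau w_i$. There are at most $2^N(2LT)^{2N}$ classes, a number polynomial in $T$. For large $T$, some $h$ therefore has a successful index for one chosen representative of every class. Within a class, the numbers $t_{im}$ vary by at most $1/L$ modulo 1. So this $h$ works for all data. □

We now define the activation function. Put $c_k=(9/10)^k$ for $k\ge1$. Given $\delta_j$ and $h_j$ for $j<k$, set
$$\Lambda_k=1+\sum_{j<k}\big(\operatorname{Lip}(h_j)+1/\delta_j\big).$$
Choose $\delta_k$, the reciprocal of an integer, with
$$3\cdot2^k\Lambda_k\delta_k\le c_k/100.\tag{3}$$
Let $h_k$ be given by Lemma A.4 with $N=2^k$ and $\delta=\delta_k$. Note that (3) implies $\delta_{k+1}\le\delta_k/2$. Define
$$g=\sum_{j\ge1}c_jh_j,\qquad g_k=\sum_{j<k}c_jh_j,\qquad G=e^g.$$
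Then $g$ is continuous and periodic, and $\|g-g_k\|\le10c_k$.

Let $Y$ be a finite set of nonconstant affine functions on $R$, and let $Y_k$ consist of those with slope $|w|\ge\delta_k$. Call $Y$ *$\kappa$-admissible* if $|Y_k|\le2^k$ for all $k\ge\kappa$. This holds for all large $\kappa$.

Fix such a $\kappa$. The *level* of $A$ is $\ell(A)=\min\{k\ge\kappa:A\in Y_k\}$. For $k\ge\kappa$, call $A,A'\in Y_k$ *$k$-neighbors* if $D(A,A')\le3\cdot2^k\delta_k$. For $v:Y\to R$, let the norm $|v|_*$ be the least $C$ such that
$$|v(A)|\le Cc_{\ell(A)}\ \text{ for all }A,\qquad|v(A)-v(A')|\le Cc_k\ \text{ for all $k$-neighbors }A,A'.$$

Put $\chi_j(w)=\max(0,1-|w|/\delta_j)$. For $x,x'\in[0,1]$ and $A\in Y$ of slope $w$, define
$$y_x(A)=g_\kappa(A(x))+\sum_{j\ge\kappa}c_j\chi_j(w)h_j(A(x)),$$
$$p(A)=\sum_{j\ge\kappa}(c_j-c_{j+1})(1-\chi_j(w)),\qquad v_{x,x'}(A)=g(A(x'))-y_x(A).$$

**Lemma A.5.** Let $Y$ be $\kappa$-admissible.

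(a) We have $p(A)\ge c_{\ell(A)}$, $\ |p|_*\le2$, $\ |v_{x,x}|_*\le21$, and $|v_{x,x'}|_*\le21/c_\kappa$.

(b) If $x\in[2\delta_\kappa,1-2\delta_\kappa]$ and $|v|_*\le1/2$, there is a $z$ with $|z-x|\le2\delta_\kappa$ such that $g(A(z))=y_x(A)+v(A)$ for all $A\in Y$.

**Proof**

(a) If $A\in Y_k$, then $\chi_j(w)=0$ for $j\ge k$. Hence for $k$-neighbors each of
$$|g_k(A(x))-g_k(A'(x))|,\qquad|y_x(A)-y_x(A')|,\qquad|p(A)-p(A')|\tag{4}$$
is at most $\Lambda_kD(A,A')\le c_k/100$.

Let $\ell=\ell(A)$. If $\ell=\kappa$, then $y_x(A)=g_\kappa(A(x))$ and $p(A)=c_\kappa$. If $\ell>\kappa$, then $|w|<\delta_{\ell-1}$. Treating the term $j=\ell-1$ separately from the earlier terms, we get for all $x,x'\in[0,1]$
$$|y_x(A)-g_\ell(A(x'))|\le2c_{\ell-1}+\Lambda_{\ell-1}\delta_{\ell-1}\le2.5\,c_\ell.\tag{5}$$
In the same way, $c_\ell\le p(A)\le c_{\ell-1}+\Lambda_{\ell-1}\delta_{\ell-1}\le2c_\ell$. Together with $\|g-g_k\|\le10c_k$ and $\|g\|,\|g_k\|\le9$, these estimates give (a).

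(b) Starting from $x_\kappa=x$, we construct points with $|x_{k+1}-x_k|\le\delta_k$ such that the errors
$$e_k(A)=y_x(A)+v(A)-g_k(A(x_k))$$
satisfy $|e_k(A)|\le3c_k$ on $Y_k$. The step sizes ensure that $x_k\in[\delta_k,1-\delta_k]$. For $k=\kappa$ the bound holds because $e_\kappa=v$ on $Y_\kappa$. For $A$ of level $k>\kappa$ it follows from (5), wherever $x_k$ may be. It remains to carry the bound from $k$ to $k+1$ for $A\in Y_k$.

Link two members of $Y_k$ if $D(A,A')<3\delta_k$. Any two members of a connected component are $k$-neighbors, so by (4) the error $e_k$ varies by at most $c_k$ on the component. Give the whole component the sign $\sigma$ of $e_k$ at one of its members, taking either sign if that value is 0. Throughout the component, $-c_k\le\sigma e_k(A)\le3c_k$, and hence $|e_k(A)-\sigma c_k|\le2c_k$.

Lemma A.4 provides $x_{k+1}$ at which every $h_k(A(x_{k+1}))$, $A\in Y_k$, equals its assigned sign, while $g_k(A(\cdot))$ changes by at most $\Lambda_k\delta_k$. (If $Y_k$ is empty, take $x_{k+1}=x_k$.) Thus $|e_{k+1}(A)|\le2.01\,c_k\le3c_{k+1}$. The point $z=\lim x_k$ has the required properties. □

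By a *term* we mean an expression $\beta\exp\sum_Am_Ag(A(x))$, where $A$ ranges over a finite, possibly empty, set of nonconstant affine functions and the $m_A$ are positive integers. Every multiple of a product unit is a term. Its *$\kappa$-size* is $M(\kappa)=\sum_Am_Ac_{\ell(A)}$, with levels defined relative to $\kappa$ as above, whether or not admissibility holds. We have
$$c_\kappa M(1)\le M(\kappa)\le M(1).\tag{6}$$

**Lemma A.6.** Let $F_n$ be sums of $q$ terms, tending to 0 uniformly on a compact interval $J\subset[0,1]$. Suppose that for each $j$ the size $M_{jn}(1)$ of the $j$th term either is bounded or tends to infinity. Let $F_n^0$ be the sum of the terms for which it is bounded. Then $F_n^0(0)\to0$ along a subsequence.

**Proof**

We use induction on $q$, the case $q=0$ being trivial. Let $\kappa_n$ be the least $\kappa$ for which the set of affine functions in $F_n$ is $\kappa$-admissible. After passing to a subsequence, either $\kappa_n$ is constant or $\kappa_n\to\infty$. By enlarging the constant in the first case, and discarding finitely many $n$ in the second, we may assume $2\delta_{\kappa_n}\le|J|/4$.

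Pass to a further subsequence so that each $M_{jn}(\kappa_n)$ is bounded or tends to infinity. Let $B$ be the set of $j$ for which it is bounded, and let a superscript $B$ denote summation over $j\in B$ only.

Take any points $x_n$ in the middle half $J'$ of $J$. Put $x_n'=0$ if $\kappa_n$ is constant, and $x_n'=x_n$ otherwise. In both cases Lemma A.5(a) shows that $v_n=v_{x_n,x_n'}$ satisfies $|v_n|_*\le C$ for some $C$ independent of $n$. In $F_n$, replace each $g(A(x))$ by $y_{x_n}(A)+sv_n(A)+tp(A)$. The result has the form
$$\Phi_n(s,t)=\sum_{j=1}^q\gamma_{jn}\exp(a_{jn}s+b_{jn}t),$$
where
$$|a_{jn}|\le CM_{jn}(\kappa_n),\qquad M_{jn}(\kappa_n)\le b_{jn}\le2M_{jn}(\kappa_n).$$

Put $\varepsilon=1/(2C+4)$. By Lemma A.5(b), for $|s|,|t|\le\varepsilon$ the number $\Phi_n(s,t)$ is a value of $F_n$ on $J$. So $\Phi_n\to0$ uniformly on this square. Lemma A.3, applied in $t$ along an arbitrary sequence $s_n\in[-\varepsilon,\varepsilon]$, shows that $\Phi_n^B(s,0)\to0$ uniformly for $|s|\le\varepsilon$. A second application, now in $s$, gives
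$$F_n^B(x_n')=\Phi_n^B(1,0)\to0.$$

If $\kappa_n$ is constant, then $F_n^B=F_n^0$ by (6), and we are done.

If $\kappa_n\to\infty$, then $F_n^B\to0$ uniformly on $J'$, since the $x_n$ were arbitrary. By minimality of $\kappa_n$, more than $2^{\kappa_n-1}$ of the affine functions have level $\kappa_n$. Hence
$$\sum_jM_{jn}(\kappa_n)\ge2^{\kappa_n-1}c_{\kappa_n}\to\infty,$$
and so $|B|<q$. By (6), $F_n^B$ contains all the terms of $F_n^0$. Apply the induction hypothesis to $F_n^B$ on $J'$. □

**Proof of Theorem 2.3**

The function $G=e^g$ is continuous, positive, and periodic. It is nonconstant by Lemma A.5(b). By restriction to a line, it suffices to treat $r=1$.

Let $f$ be continuous, equal to 0 on $[0,1/3]$ and to 1 on $[2/3,1]$. Suppose $F_n\in\Sigma_q\Pi^1(G)$ tends to $f$ uniformly on $[0,1]$. Pass to a subsequence on which each $M_{jn}(1)$ is bounded or tends to infinity. Lemma A.6 on $[0,1/3]$ gives a subsequence with $F_n^0(0)\to0$.

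Now apply the lemma on $[2/3,1]$ to $F_n-1$, counting $-1$ as an additional term of size 0. It gives a further subsequence with $F_n^0(0)\to1$, a contradiction. □

**Proof of Theorem 2.4**

Let $K=\{x_1,\ldots,x_n\}$. As in the proof of Theorem 2.1, there is a compact interval $I$ on which $g=\log|G|$ is continuous and not a polynomial. The set
$$D=\{(g(A(x_1)),\ldots,g(A(x_n))):A(K)\subset I\}$$
is a continuous image of a compact convex subset of $I^n$. It contains two distinct constant vectors, so its affine hull contains 0 and equals its linear span. By Lemma A.1(a), this span is $R^n$.

By (R3), the sum of $n$ copies of $D$ has nonempty interior. So does its image $W$ under coordinatewise exponentiation. Thus $W-W$ is a neighborhood of 0, and every vector in $R^n$ is a multiple of one of its elements. Up to sign, each element of $W$ is the vector of values of a product unit with $n$ factors. □

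**Proof of Theorem 2.5**

Put $g=\log|G|$. On a subinterval where $g^{(d+1)}$ does not vanish, the lower derivatives have finitely many zeros. So there is a $b$ with $g^{(j)}(b)\ne0$ for $1\le j\le d+1$.

Following Mhaskar (1996), we take differences in the weights. For each multi-index $\alpha$ with $|\alpha|\le d$,
$$\varepsilon^{-|\alpha|}\sum_{\gamma\le\alpha}(-1)^{|\alpha-\gamma|}\binom\alpha\gamma g'(b+\varepsilon\gamma\cdot x)\to g^{(|\alpha|+1)}(b)\,x^\alpha$$
uniformly on compacta. A polynomial $P$ of degree at most $d$ is therefore a limit of functions $P_\varepsilon(x)=\sum_{|\gamma|\le d}a_\gamma(\varepsilon)g'(b+\varepsilon\gamma\cdot x)$. Set
$$U_{\varepsilon,\tau}(x)=\prod_{|\gamma|\le d}\frac{G(b+\varepsilon\gamma\cdot x+\tau a_\gamma(\varepsilon))}{G(b)},$$
a product of $\binom{d+r}{r}$ factors. On a given compact set, and for small fixed $\varepsilon$, the quotient $(U_{\varepsilon,\tau}-U_{\varepsilon,0})/\tau$ tends uniformly to $U_{\varepsilon,0}P_\varepsilon$ as $\tau\to0$. As $\varepsilon\to0$, we have $U_{\varepsilon,0}\to1$ and $P_\varepsilon\to P$. □

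**Proof of Corollary 2.1**

Take $g$ as in the proof of Theorem 2.1. By Lemma A.2, each output $f_i$ is represented on a given compact $K$ by sequences $u_{in},v_{in},\lambda_{in}$. Put $V_n=\sum_jv_{jn}$ and $U_{in}=u_{in}+\sum_{j\ne i}v_{jn}$. By (1), $\lambda_{in}(e^{U_{in}}-e^{V_n})\to f_i$, and only $s+1$ product units occur.

For the lower bound, choose disjoint balls of radius 2 with centers $z_1,\ldots,z_s$. Put $f_i(x)=\psi(|x-z_i|)$, where $\psi(t)=(1-t)\max(2-t,0)$. Suppose networks with $s$ product units converge to $(f_1,\ldots,f_s)$ uniformly on a compact set containing the balls.

Eventually the $s$ outputs are linearly independent, so they span the same space as the product units. A multiple of the first product unit is then a combination of the outputs with a coefficient vector of length 1. Along a subsequence these multiples converge to $\sum a_if_i$, where after a change of sign some $a_i>0$. They are eventually positive at $z_i$ and negative on the whole sphere $|x-z_i|=3/2$.

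Some factor must therefore vanish at a point inside the sphere, and hence on a hyperplane through that point. Since $r\ge2$, the hyperplane meets the sphere, a contradiction. □
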